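# On the Neural Feature Ansatz for Convex ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Feature Ansatz (NFA) predicts that the first-layer Gram matrix of a network is proportional to a power of its average gradient outer product (AGOP). It is exact for balanced linear networks, but fails already for $[x_1]_++[x_2]_+$ (Tansley et al., 2025). We determine how large such a failure can be. Consider a bias-free one-hidden-layer ReLU network, trained by gradient flow from a balanced initialization with nonnegative output weights, and average its gradients over rotation-invariant inputs. We prove that the cosine similarity between the Gram matrix and the square root of the centered AGOP never falls below
$$\frac{2(2\pi)^{1/4}}{\sqrt2+\sqrt\pi}=0.99366\ldots$$
This holds for every dimension, width, training set and time, and the constant is optimal. We also give the optimal bound without centering, and extensions to signed weights and finite samples. Linear layers placed after the ReLU change neither the exponent nor the constant. One extra linear layer placed before it can make the NFA fail for all exponents at once.

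## 1 Introduction

A theory of feature learning should explain how the weights of a network reflect the function it computes. The Neural Feature Ansatz of Radhakrishnan et al. (2024) proposes that $W_1^\top W_1$ is proportional to a power $\alpha$ of the AGOP. The evidence for nonlinear networks is mostly numerical, and consists of correlations that are high but smaller than one.

Tansley et al. (2025) proved that balanced linear networks of depth $L$ satisfy the NFA exactly, with $\alpha=1/L$. They also showed that no exponent works for the ReLU network $[x_1]_++[x_2]_+$, which is balanced and has positive output weights. This rules out an identity. It leaves open how small the cosine similarity of such a network can be, and the cosine is what their experiments measure.

In this work we compute that worst case. Once the mean gradient is subtracted, the cosine for $\alpha=1/2$ is at least $0.99366\ldots$ throughout training, and no larger constant is valid. Without centering, the optimal bound acquires a factor $\sqrt{1-\eta}$, where $\eta$ is the share of the gradient energy carried by the mean. For output weights of both signs, a cosine above $0.987$ holds if the two signs are treated separately. Finally, we vary the depth, the position of the ReLU and the exponent. A positive dimension-free guarantee exists exactly when the ReLU follows the first layer and $\alpha=1/2$.

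Earlier positive results for nonlinear networks concern special regimes. Radhakrishnan et al. (2022) treat one sample, one gradient step, or fixed random outer layers under a gradient independence assumption. Beaglehole et al. (2024) factor the AGOP as $W^\top KW$, which is also our starting point, and prove alignment of time derivatives at initialization in a wide, high-dimensional limit. (Their "centering" subtracts the initial weights and differs from ours.) Ziyin et al. (2025) derive variants of the NFA from alignment assumptions, and Parkinson et al. (2025) compare weight norms with Schatten norms of the square root of the AGOP. On the negative side, Boix-Adsera et al. (2025) obtain arbitrarily small cosines with quadratic activations and strongly anisotropic inputs. We know of no earlier cosine bound for jointly trained ReLU layers that is uniform in dimension, width and time.

Our proof borrows the positivity of the kernel $\arcsin\rho-\rho$ from the $\pi/2$ theorem of Nesterov (1998). The constant has the form of the one in Kantorovich's inequality. The main step is to obtain that constant for noncommuting matrices from entrywise information alone.

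**Notation:** We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$ and $\cos(X,Y)=\langle X,Y\rangle/(\|X\|_F\|Y\|_F)$. The Euclidean and operator norms are $\|\cdot\|_2$, the semidefinite order is $\preceq$, and $\circ$ is the entrywise product. Throughout,
$$\kappa=\sqrt{\pi/2},\qquad \gamma=\frac{4\kappa}{\kappa+1},\qquad \varepsilon_*=\frac{\kappa-1}{\kappa+1}=0.1124\ldots,\qquad c_*=\sqrt{1-\varepsilon_*^2}=\frac{2\sqrt\kappa}{\kappa+1}=0.99366\ldots$$

## 2 Preliminaries

**Networks with one ReLU layer.** For $1\le k<L$, consider the scalar function on $\mathbb R^d$
$$f(x)=W_L\cdots W_{k+1}[W_k\cdots W_1x]_+=\sum_{j=1}^n a_j[w_j^\top x]_+ .\tag{2.1}$$
Here $a^\top=W_L\cdots W_{k+1}$, and the $w_j^\top$ are the rows of $W_k\cdots W_1$. We call the network *convex* if all $a_j\ge0$, and write $M=W_1^\top W_1$. For the neurons with $a_jw_j\ne0$, set
$$m_j=|a_j|\,\|w_j\|_2,\qquad u_j=\frac{w_j}{\|w_j\|_2},\qquad \rho_{ij}=u_i^\top u_j,\qquad H=\sum_jm_ju_ju_j^\top .$$
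We call $m_j$ the mass and $u_j$ the direction of neuron $j$.

**The AGOP and its centered version.** Let $x$ have any rotation-invariant law with no atom at the origin. Define
$$A_f=\mathbb E[\nabla f\,\nabla f^\top],\qquad g_f=\mathbb E[\nabla f]=\tfrac12\sum_ja_jw_j,\qquad C_f=A_f-g_fg_f^\top,\qquad \eta_f=\frac{\|g_f\|_2^2}{\operatorname{Tr}A_f}.$$
Sample averages are treated in Section 3.2. Since $[z]_+=(z+|z|)/2$, the odd part of $f$ is the linear function $g_f^\top x$, and $C_f$ is the AGOP of the even part.

By Sheppard's formula, the indicators of $u_i^\top x>0$ and $u_j^\top x>0$ have covariance $\arcsin(\rho_{ij})/(2\pi)$. Hence $S_f:=(2\pi C_f)^{1/2}$ satisfies
$$S_f^2=\sum_{i,j}\operatorname{sgn}(a_ia_j)\,m_im_j\arcsin(\rho_{ij})\,u_iu_j^\top,\qquad \gamma C_f^{1/2}=\frac{2}{\kappa+1}S_f .\tag{2.2}$$

**Measuring the NFA.** For nonzero positive semidefinite $X,Y$ and $\varepsilon<1$,
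$$\|Y-X\|_F\le\varepsilon\|X\|_F\quad\Longrightarrow\quad\cos(X,Y)\ge\sqrt{1-\varepsilon^2}.\tag{2.3}$$
Indeed, the distance from $X$ to the line through $Y$ is $\|X\|_F$ times the sine of their angle.

## 3 The NFA for convex ReLU networks

Let $\mathcal L$ be an empirical loss on an arbitrary training set, continuously differentiable in the network outputs. We consider locally absolutely continuous solutions of
$$\dot W_l=-\frac{\partial\mathcal L}{\partial W_l}-\lambda W_l,\qquad\lambda\ge0.\tag{3.1}$$
Gradients are computed by backpropagation, and the derivative of the ReLU at zero may take any value in $[0,1]$.

**Definition 3.1 (Balanced network).** Let $B_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}$. The network (2.1) is *balanced* if $B_l=0$ for $l\ne k$ and $B_k$ has zero diagonal.

**Lemma 3.1 (Arora et al., 2018; Du et al., 2018; Kobayashi et al., 2024).** *Along (3.1), $B_l(t)=e^{-2\lambda t}B_l(0)$ for $l\neq k$. The same holds for the diagonal of $B_k$.*

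The choice of derivative at zero does not affect this lemma, because the only property of $\phi=[\cdot]_+$ that it uses is $z\phi'(z)=\phi(z)$.

We first compare $C_f$ with $H$, without reference to training.

**Theorem 3.1 (Gradient covariance of a convex network).** *Every convex network satisfies:*

1. *$H\preceq S_f$ and $\ker H=\ker C_f=\ker A_f$;*
2. *$\|\gamma C_f^{1/2}-H\|_F\le\varepsilon_*\|H\|_F$;*
3. *$\|S_f-H\|\le(\kappa-1)\|H\|$ in every unitarily invariant norm.*

*Proof.* All these matrices vanish on the orthogonal complement of the span of the $u_j$. We restrict them to that span, so that $H\succ0$.

*Step 1: separating the linear term of the arcsine.* Let $U$ have rows $\sqrt{m_j}\,u_j^\top$. Then $U=QH^{1/2}$ with $Q^\top Q=I$. Put
$$P=UU^\top,\qquad R_{ij}=\frac{\arcsin\rho_{ij}}{\rho_{ij}}-1,\qquad E=P\circ R,\qquad Z=Q^\top EQ,$$
where $R_{ij}=0$ if $\rho_{ij}=0$. Equation (2.2) becomes
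$$S_f^2=U^\top(P+E)U=H^2+H^{1/2}ZH^{1/2}.\tag{3.2}$$

The function $\arcsin(\rho)/\rho-1$ is a power series in $\rho^2$ whose coefficients are nonnegative and sum to $\kappa^2-1$. Thus $0\le R_{ij}\le\kappa^2-1$, and the Schur product theorem shows that $R$, $E$ and $Z$ are positive semidefinite. Since $P=QHQ^\top$,
$$\|Z\|_F^2\le\|E\|_F^2=\sum_{i,j}P_{ij}^2R_{ij}^2\le(\kappa^2-1)\langle E,P\rangle=(\kappa^2-1)\langle Z,H\rangle.\tag{3.3}$$
The square root is operator monotone, so (3.2) gives $\Delta:=S_f-H\succeq0$. Together with $A_f\succeq C_f$, this proves part 1.

*Step 2: passing (3.3) through the square root.* We claim that
$$\|\Delta\|_F^2\le(\kappa-1)\langle\Delta,H\rangle.\tag{3.4}$$
Assume $\Delta\ne0$, and let $p=\langle\Delta,H\rangle>0$, $q=\|\Delta\|_F^2$ and $r=q/p$. By (3.2),
$$Z=H^{-1/2}(H\Delta+\Delta H+\Delta^2)H^{-1/2}.\tag{3.5}$$
It follows that
$$\langle Z,H\rangle=p(2+r),\qquad \langle Z,\Delta\rangle=2q'+\|\Delta^{1/2}H^{-1/2}\Delta\|_F^2,$$
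where $q'=\operatorname{Tr}(H^{1/2}\Delta H^{-1/2}\Delta)$. In an eigenbasis of $H$, with eigenvalues $h_i$,
$$q'=\sum_{i,j}\tfrac12\Big(\sqrt{h_i/h_j}+\sqrt{h_j/h_i}\Big)\Delta_{ij}^2\ge q.$$

We also have $q'=\langle\Delta^{1/2}H^{1/2},\,\Delta^{1/2}H^{-1/2}\Delta\rangle$ and $\|\Delta^{1/2}H^{1/2}\|_F^2=p$. The Cauchy–Schwarz inequality therefore gives $\|\Delta^{1/2}H^{-1/2}\Delta\|_F^2\ge q^2/p$, so that $\langle Z,\Delta\rangle\ge q(2+r)$. Applying Cauchy–Schwarz again, followed by (3.3), we obtain
$$q(2+r)^2\le\|Z\|_F^2\le(\kappa^2-1)\,p(2+r).$$
Thus $r(2+r)\le\kappa^2-1$, that is, $r\le\kappa-1$. This is (3.4).

Completing the square in (3.4) yields $\|S_f-\frac{\kappa+1}2H\|_F\le\frac{\kappa-1}2\|H\|_F$, which is part 2. Part 3 is proved in Appendix A.1. ∎

Balancedness turns this comparison into the NFA.

**Theorem 3.2 (NFA for convex ReLU networks).** *Let $k=1$ and $L\ge2$. Suppose the weights follow (3.1) from a balanced convex initialization with $W_1\ne0$. Then at every time the network is convex, $\ker W_1=\ker A_f$, and*
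$$\cos\big(M,\,C_f^{1/2}\big)\ge c_* .\tag{3.6}$$
*The uncentered AGOP satisfies*
$$c_*\sqrt{1-\eta_f}\;\le\;\cos\big(M,\,A_f^{1/2}\big)\;\le\;\sqrt{1-\eta_f}+\sqrt{\eta_f}\,\frac{\|M\|_2}{\|M\|_F}.\tag{3.7}$$

*Proof.* By Lemma 3.1 the network stays balanced. The identity of Tansley et al. (2025, Theorem 3.1), applied to the balanced linear layers $2,\dots,L$, gives $aa^\top=(W_2^\top W_2)^{L-1}$. So $W_2^\top W_2$ has rank at most one, and
$$aa^\top=\|W_2\|_F^{2(L-2)}\,W_2^\top W_2.$$
The diagonal entries of $W_2^\top W_2$ are $\|w_j\|_2^2$. Hence every balanced network with $k=1$, convex or not, satisfies
$$|a_j|=\|W_1\|_F^{L-2}\|w_j\|_2,\qquad H=\|W_1\|_F^{L-2}M.\tag{3.8}$$

The gradient of $\mathcal L$ in $w_j$ is $a_j$ times a locally bounded vector. By (3.8), on each bounded time interval there is a constant $K$ with $\|\dot w_j\|_2\le K\|w_j\|_2$. By Grönwall's inequality, $w_j$ vanishes either always or never. The same is then true of $a_j$, which therefore keeps its sign. (For two layers this sign argument is standard; see Boursier et al., 2022.) Theorem 3.1 and (2.3) now give (3.6) and the statement on kernels.

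For (3.7), note that $A_f^{1/2}\succeq C_f^{1/2}$ and $\|C_f^{1/2}\|_F=\sqrt{1-\eta_f}\,\|A_f^{1/2}\|_F$. The lower bound follows. The triangle inequality for the nuclear norm of the block matrix $(C_f^{1/2},\,g_f)$ gives $\operatorname{Tr}A_f^{1/2}\le\operatorname{Tr}C_f^{1/2}+\|g_f\|_2$. Hence $\langle M,A_f^{1/2}-C_f^{1/2}\rangle\le\|M\|_2\|g_f\|_2$, which gives the upper bound. ∎

**Remark:** For $[x_1]_++[x_2]_+$ we have $M=I$, $g_f=(\frac12,\frac12)^\top$ and $C_f=I/4$. The failure found by Tansley et al. is thus entirely due to the mean gradient. More generally, as $\|M\|_2/\|M\|_F\to0$, (3.7) shows that the usual NFA cosine equals $\sqrt{1-\eta_f}$ to within $0.007$. The theorem also applies to random labels, so a centered cosine of $0.99$ in this class is no evidence that a target has been learned.

### 3.1 Removing the sign and balancedness assumptions

Write any network as $f=f_+-f_-$, where the convex networks $f_\pm$ collect the neurons with positive and negative output weights. Let $H=H_++H_-$ be the corresponding splitting. We use the following stability estimate, proved in Appendix A.2.

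**Lemma 3.2.** *Let $f$ be a convex network, and let $U$ be as in the proof of Theorem 3.1. If $S'\succeq0$ and $S'^2=S_f^2+U^\top FU$ with $F$ symmetric, then $\|S'-S_f\|_F\le\|F\|_F$.*

**Theorem 3.3 (Output weights of both signs).** *Every network (2.1) satisfies*
$$\big\|\gamma\big(C_{f_+}^{1/2}+C_{f_-}^{1/2}\big)-H\big\|_F\le\sqrt2\,\varepsilon_*\|H\|_F,\tag{3.9}$$
$$\big\|\gamma C_f^{1/2}-H\big\|_F\le\varepsilon_*\|H\|_F+4\langle H_+,H_-\rangle^{1/2}.\tag{3.10}$$

*Proof.* Since $\langle H_+,H_-\rangle\ge0$, we have $\|H_+\|_F+\|H_-\|_F\le\sqrt2\|H\|_F$. Applying Theorem 3.1 to $f_+$ and $f_-$ gives (3.9).

For (3.10), apply Lemma 3.2 to the convex network $f_++f_-$, with $S'=S_f$. By (2.2), $F_{ij}=-2\sqrt{m_im_j}\arcsin\rho_{ij}$ if $a_ia_j<0$, and $F_{ij}=0$ otherwise. As $|\arcsin\rho|\le\pi|\rho|/2$, we get $\|F\|_F^2\le2\pi^2\langle H_+,H_-\rangle$. Now use Theorem 3.1 and $2\sqrt2\,\pi/(\kappa+1)<4$. ∎

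**Corollary 3.1.** *Let $k=1$. Provided $W_1\neq0$, the bound*
$$\cos\big(M,\;C_{f_+}^{1/2}+C_{f_-}^{1/2}\big)\ge\sqrt{1-2\varepsilon_*^2}>0.987$$
*holds at all times along (3.1) from any balanced initialization. If $\lambda>0$, it holds at every accumulation point as $t\to\infty$, from any initialization.*

*Proof.* These networks are balanced by Lemma 3.1. Combine (3.8), (3.9) and (2.3). ∎

Some allowance for signs is necessary. Two large identical neurons with opposite output weights can dominate $M$ without changing $f$.

### 3.2 Averaging over the training set

Let $\widehat C_f$ be the empirical covariance of $\nabla f$ over $N$ independent copies of $x$, with the convention $\phi'(0)=0$. The next bound is uniform over networks, so the weights may depend on the sample.

**Theorem 3.4 (Finite samples).** *There is an absolute constant $K_0$ such that, with probability at least $1-e^{-d}$, all nonzero convex networks of all widths satisfy*
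$$\|\gamma\widehat C_f^{1/2}-H\|_F\le\Big(\varepsilon_*+K_0\sqrt{d\,r_H/N}\Big)\|H\|_F,\qquad r_H:=\frac{(\operatorname{Tr}H)^2}{\|H\|_F^2}\le\operatorname{rank}H .$$

The proof is in Appendix A.3. In the setting of Theorem 3.2, the empirical centered cosine is therefore at least $c_*-o(1)$ whenever $N\gg d\cdot\operatorname{rank}W_1$.

## 4 Sharpness, depth and generalization

Any list of masses and directions is realized, up to a positive factor, by a balanced convex network with $k=1$ and any depth. Take $W_1$ with rows $\sqrt{m_j}\,u_j^\top$, take the row vector $W_2=(\sqrt{m_j})_j$, and let each further layer be the scalar $\|W_2\|_F$. By (2.2), neurons placed in orthogonal coordinate blocks make $H$ and $S_f$ block diagonal.

**Example 1 (The constant is optimal).** In a first block, of dimension one, take directions $\pm1$ with mass $\frac12$ each. There $H^{(1)}=1$ and $S^{(1)}=\kappa$.

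In a second block, of dimension $p$, spread a total mass $\sqrt{\kappa p}$ equally over the directions $p^{-1/2}\{\pm1\}^p$. Let $\rho$ be the mean of $p$ independent random signs. Then $\|H^{(2)}\|_F^2=\kappa p\,\mathbb E\rho^2=\kappa$. Since $S^{(2)}\succeq H^{(2)}$,
$$\|S^{(2)}-H^{(2)}\|_F^2\le\|S^{(2)}\|_F^2-\|H^{(2)}\|_F^2=\kappa p\,\mathbb E[\rho\arcsin\rho-\rho^2]\le\kappa p\,\mathbb E\rho^4\le\frac{3\kappa}p.$$
As $p\to\infty$,
$$\cos(H,S_f)\to\frac{\kappa+\kappa}{\sqrt{1+\kappa}\,\sqrt{\kappa^2+\kappa}}=c_* .$$

The lower bound in (3.7) is also optimal, for every limiting value of $\eta_f$ in $[0,1)$. Add a third block with orthonormal basis $e_0,\dots,e_p$ and directions
$$u_i=p^{-1/4}e_0+(1-p^{-1/2})^{1/2}e_i,\qquad 1\le i\le p,$$
each of mass $\tau p^{-3/4}$. Then $\|H^{(3)}\|_F^2\le2\tau^2p^{-1/2}\to0$, and so $\|S^{(3)}\|_F\to0$, while $\|g_f\|_2^2\to\tau^2/4$. The first two blocks are even, so $A_f$ is block diagonal. In the limit, the third block adds $\tau^2/4$ to $\operatorname{Tr}A_f$ and nothing to $\langle H,A_f^{1/2}\rangle$. The cosine thus tends to $c_*\sqrt{1-\eta}$, where $\eta=\lim\eta_f$ ranges over $[0,1)$ as $\tau$ varies.

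**Example 2 (The exponent is forced).** For $f(x)=\frac12\sum_ih_i|x_i|$ with $h_i>0$, we have $H=\operatorname{diag}(h)$ and $A_f=C_f=H^2/4$. Take one $h_i$ equal to $1$ and $p$ others equal to $p^{-\beta}$. Then $\cos(H,C_f^\alpha)$ is the cosine between the plane vectors $(1,p^{1/2-\beta})$ and $(1,p^{1/2-2\alpha\beta})$. If $\alpha\ne\frac12$ and $\beta$ lies strictly between $\frac12$ and $\frac1{4\alpha}$, this tends to zero.

**What if the ReLU comes later?** The experiments of Tansley et al. (2025) place several linear layers before the ReLU, and test the NFA on the linear part of the network. For the whole network, no dimension-free guarantee is possible.

**Theorem 4.1.** *Let $2\le k<L$ and $\varepsilon>0$. There is a balanced convex network with $A_f=C_f\neq0$ such that $\cos(M,A_f^\alpha)\le\varepsilon$ for all $\alpha>0$.*

*Proof.* Take an integer $p\ge2$, and let $s=4p^{2k}$ and $D=p+s^3$. Set
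$$Y=\operatorname{diag}\big(p^{-1}I_p,\;s^{-2}I_{s^3}\big),\qquad X=\operatorname{diag}(1,Y).$$
Let $T$ have the rows $\pm(2^{-1/2},0)$ and $(0,z^\top)$ for all $z\in2^{-D/2}\{\pm1\}^D$, so that $T^\top T=I$. Choose
$$W_1=\dots=W_{k-1}=X^{1/2},\qquad W_k=TX^{1/2}.$$
Let the row vector $W_{k+1}$ list the row norms of $W_k$. Further layers are scalars equal to $\|W_{k+1}\|_F$; they only rescale $f$, so we may take $L=k+1$. This network is balanced, convex and even, and $M=X$.

On the first coordinate, $H=1$ and $S_f=\kappa$. Each neuron in the second block has $a_j^2=2^{-D}\operatorname{Tr}Y$ and $\|w_j\|_2^2=2^{-D}\operatorname{Tr}Y^k$. The second block of $H$ is therefore
$$(\operatorname{Tr}Y/\operatorname{Tr}Y^k)^{1/2}\,Y^k.$$
Here $\operatorname{Tr}Y=1+s$ and $\operatorname{Tr}Y^k\le\|Y\|_F^2\le2/p\le1$. So this block has $p$ eigenvalues of size at least $\sqrt s\,p^{-k}=2>\kappa$, and by Theorem 3.1 so does the second block of $S_f$.

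For every $\alpha>0$, the matrix $B=A_f^\alpha$ thus satisfies $B_{11}\le\|B\|_F/\sqrt p$. Since $\|X\|_F\ge1$,
$$\cos(X,B)\le\frac{B_{11}}{\|B\|_F}+\|Y\|_F\le\frac{1+\sqrt2}{\sqrt p}.$$
Taking $p$ large completes the proof. ∎

Combining Theorem 3.2, Theorem 4.1 and the two examples gives the worst case for every architecture (2.1).

**Corollary 4.1.** *Fix $1\le k<L$ and $\alpha>0$. Over all nonzero balanced convex networks, of all dimensions and widths,*
$$\inf\cos\big(W_1^\top W_1,\;C_f^\alpha\big)=\begin{cases}c_*&\text{if }k=1\text{ and }\alpha=\tfrac12,\\0&\text{otherwise.}\end{cases}$$

**From generalization to the NFA.** Tansley et al. (2025) show that, in general, a good fit need not recover the AGOP of the target. For convex ReLU targets and weight decay, a good fit yields the NFA for both the network and the target, with no constraint on the signs of the trained weights.

**Theorem 4.2.** *Let $L=2$ and $x\sim\mathcal N(0,I)$. Let the labels be $y_i=f^*(x_i)$, where $f^*$ is a convex network of width at most $n$. Let $f$ minimize the empirical squared loss plus $\frac\lambda2(\|W_1\|_F^2+\|a\|_2^2)$ over networks of width $n$, for some $\lambda>0$. If $\delta^2=\mathbb E(f-f^*)^2$, then*
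$$\|\gamma C_f^{1/2}-M\|_F\le\varepsilon_*\|M\|_F+4\delta,\qquad \|\gamma C_{f^*}^{1/2}-M\|_F\le\varepsilon_*\|M\|_F+7\delta.$$

The proof is in Appendix A.4.

## 5 Conclusion

Exact proportionality in the NFA is lost when a ReLU is inserted, but for balanced convex networks the loss can be determined sharply. If the ReLU follows the first layer, it consists of a rank-one mean term and a cosine deficit of at most $0.00634$. The exponent is then $1/2$ at every depth. If the ReLU comes later, no exponent gives a uniform guarantee.

Our results assume one bias-free ReLU layer, a scalar output and rotation-invariant averaging. We do not know whether the factor $\sqrt2$ in (3.9) or the sample size in Theorem 3.4 is optimal.

## A Omitted proofs

### A.1 Proof of Theorem 3.1, part 3

Keep the notation of the main proof, and let $\mu_\ell$ be the sum of the $\ell$ largest eigenvalues of $H$. Bapat and Sunder (1985) proved that if $P$ is symmetric and $R_0\succeq0$ has unit diagonal, then the eigenvalues of $P\circ R_0$ are majorized by those of $P$. Apply this with $R_0=R/(\kappa^2-1)$. Since $P$ and $H$ have the same nonzero eigenvalues, every orthogonal projection $\Pi$ of rank $\ell$ satisfies
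$$\langle Z,\Pi\rangle=\langle E,Q\Pi Q^\top\rangle\le(\kappa^2-1)\mu_\ell.$$

Let $V$ contain $\ell$ leading orthonormal eigenvectors of $\Delta$, with $\Delta V=V\Lambda$, and put $G=V^\top HV$. Then $\Pi=H^{1/2}VG^{-1}V^\top H^{1/2}$ is such a projection. By (3.5), Cauchy–Schwarz and $\operatorname{Tr}G\le\mu_\ell$,
$$\langle Z,\Pi\rangle=2\operatorname{Tr}\Lambda+\operatorname{Tr}(G^{-1}\Lambda^2)\ge2\operatorname{Tr}\Lambda+(\operatorname{Tr}\Lambda)^2/\mu_\ell.$$
The two displays give $\operatorname{Tr}\Lambda\le(\kappa-1)\mu_\ell$. Since $\Delta\succeq0$, Ky Fan's dominance theorem yields the claim. ∎

### A.2 Proof of Lemma 3.2

Restrict to the span of the $u_j$, and write $S=S_f$ and $D=S'-S$. Since $U^\top U=H\preceq S$, the matrix $US^{-1/2}$ is a contraction. Hence
$$Z':=S^{-1/2}U^\top FUS^{-1/2}=S^{-1/2}(SD+DS+D^2)S^{-1/2}$$
satisfies $\|Z'\|_F\le\|F\|_F$.

The eigenbasis computation in Step 2 gives $\operatorname{Tr}(S^{1/2}DS^{-1/2}D)\ge\|D\|_F^2$. Since $D\succeq-S$, we also have $\operatorname{Tr}(S^{-1/2}D^2S^{-1/2}D)\ge-\|D\|_F^2$. Thus $\langle Z',D\rangle\ge\|D\|_F^2$, and Cauchy–Schwarz gives $\|D\|_F\le\|Z'\|_F$. ∎

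### A.3 Proof of Theorem 3.4

Intersections of two open halfspaces form a class of VC dimension $O(d)$ (Blumer et al., 1989). Let $\xi$ be the largest difference between empirical and true probabilities over this class. The VC inequality gives $\mathbb E\xi=O(\sqrt{d/N})$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, $\xi=O(\sqrt{d/N})$ with probability at least $1-e^{-d}$.

The empirical and true covariances of any two halfspace indicators differ by at most $3\xi$. Hence $2\pi\widehat C_f=S_f^2+U^\top FU$, with $F$ symmetric and $|F_{ij}|\le6\pi\xi\sqrt{m_im_j}$. By Lemma 3.2,
$$\|(2\pi\widehat C_f)^{1/2}-S_f\|_F\le6\pi\xi\operatorname{Tr}H=6\pi\xi\sqrt{r_H}\,\|H\|_F.$$
Part 2 of Theorem 3.1 completes the proof. ∎

### A.4 Proof of Theorem 4.2

Rescaling individual neurons shows that a minimizer is balanced. Thus $M=H$, and the penalty equals $\lambda\operatorname{Tr}H$. Let $H^*$ be the corresponding matrix for $f^*$. A balanced representation of $f^*$ has zero loss, so $\operatorname{Tr}H\le\operatorname{Tr}H^*$.

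Gaussian integration, one neuron at a time, gives
$$\sqrt{2\pi}\,\mathbb Ef=\operatorname{Tr}(H_+-H_-),\qquad \sqrt{2\pi}\,\mathbb E[f(x)(xx^\top-I)]=H_+-H_-,$$
and likewise for $f^*$. The second formula is the Stein identity underlying principal Hessian directions (Li, 1992). The first implies $2\operatorname{Tr}H_-\le\sqrt{2\pi}\,\mathbb E(f^*-f)\le2\kappa\delta$, so
$$\|H_-\|_F\le\kappa\delta.$$

The inequality of Araki and Yamagami (1981) states that
$$\|(X^*X)^{1/2}-(Y^*Y)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F$$
for Hilbert–Schmidt operators $X,Y$. Apply it to the maps $v\mapsto v^\top(\nabla f-g_f)$ and $v\mapsto v^\top(\nabla f_+-g_{f_+})$ from $\mathbb R^d$ to $L^2$. Using $\|S_{f_-}\|_F\le\kappa\|H_-\|_F$ from Theorem 3.1, we get
$$\|C_f^{1/2}-C_{f_+}^{1/2}\|_F\le(2\operatorname{Tr}C_{f_-})^{1/2}\le\|H_-\|_F/\sqrt2.$$
Theorem 3.1 for $f_+$ then gives
$$\|\gamma C_f^{1/2}-H\|_F\le\varepsilon_*\|H_+\|_F+(1+\gamma/\sqrt2)\kappa\delta\le\varepsilon_*\|H\|_F+4\delta.$$

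For symmetric $B$, the variance of $x^\top Bx$ is $2\|B\|_F^2$. The second Gaussian identity and Cauchy–Schwarz therefore give $\|H_+-H_--H^*\|_F\le2\sqrt\pi\,\delta$. Hence $\|H-H^*\|_F\le2(\sqrt\pi+\kappa)\delta$. Finally, Theorem 3.1 for $f^*$ gives
$$\|\gamma C_{f^*}^{1/2}-H\|_F\le\varepsilon_*\|H\|_F+(1+\varepsilon_*)\|H-H^*\|_F\le\varepsilon_*\|H\|_F+7\delta.\qquad∎$$
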